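# Closed-Loop Switch-Limited Planning near an Optimal Sliding Mode: An Adaptive Number of Switches Doubles the Order of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study receding-horizon control of nonlinear systems with discrete actions, when the planner only searches sequences with at most $S$ action switches. The systems have a single input and any state dimension. They are sampled sufficiently fast, near an equilibrium that is optimally maintained by a nondegenerate sliding mode. On the sliding surface, every sequence with $S$ switches loses at least order $S^{-2}$ with respect to the unconstrained optimum. We ask whether replanning removes this loss. With fixed $S$ it need not: for a class of two-action problems that includes a classical harvesting model, the closed loop with long lookahead still loses order $S^{-2}$. We then choose the number of switches anew at each step, by charging a price per switch. The closed-loop loss becomes $O(S^{-4})$, where $S$ bounds the number selected. This holds from the sliding surface, and from all nearby states when there are two actions. Order four is tight for this rule. The assumptions cover set-point regulation of stabilizable, possibly unstable plants with a nondegenerate state cost, weak discounting, and an equilibrium input that lies strictly between two adjacent input levels.

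*Keywords:* optimal control, planning, nonlinear predictive control, closed-loop analysis, sliding modes.

## 1. Introduction

Optimistic planning controls a nonlinear system by searching a tree of action sequences, at a cost that is in general exponential in the depth [2]. Máthé, Buşoniu, Munos and De Schutter [1] make this cost polynomial by allowing at most $S$ switches per sequence. Their algorithm OSP keeps $S$ fixed, and their algorithm OASP adapts it. Both are used in receding horizon, where the applied actions may switch arbitrarily often. The analysis in [1] concerns a single planning call, and the closed loop is left open.

The closed loop matters most when the optimal solution switches perpetually, as when a relay must hold a set point. No switch-limited plan is then optimal. Since $S+1$ is the worst-case degree of the computational cost, one would like replanning to supply the switches that the plan lacks. We show that this depends on how $S$ is chosen. Our results concern single-input systems under fast sampling, near a nondegenerate optimal sliding mode (Assumption 1).

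First, we show that replanning with fixed $S$ can leave the order of the loss unchanged. From the sliding surface, any sequence with $S$ switches loses $\Omega(S^{-2})$. Theorem 1 proves the same for the closed loop, for long lookahead and two actions of which one earns no reward. In dimension above one, it also requires Lipschitz returns. The cause is parity: near the equilibrium, the first action depends only on whether $S$ is even or odd.

Second, we let the planner select the $S$ that maximizes the return minus a price per switch. The price is the threshold used in the increment rules of [1]. Theorem 2 shows that a planner which never selects more than $\bar S$ switches brings the state within $O(\bar S^{-2})$ of the equilibrium. From the sliding surface, it loses only $O(\bar S^{-4})$. Thus, on the problems of Theorem 1, varying $S$ below $\bar S$ beats every fixed $1\le S\le\bar S$ by a factor of order $\bar S^2$. The proof compares a plan that starts in the wrong direction with two others. One omits its first excursion, and the other prepends a mirror image of that excursion.

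The closest closed-loop guarantees say that replanning is no worse than the first plan, for rollout algorithms [3] and for optimistic planning [4]. Such a guarantee cannot give more than order two here. Stability of optimistic planning without a switch limit is studied in [5]. In mixed-integer predictive control, [6] treats dwell-time constraints and [7] treats the rounding of relaxed controls. Bertsekas [8] interprets lookahead as a Newton step, which suggests that replanning should square the error. Theorem 1 shows that this fails for fixed $S$. An obstruction similar to ours, involving the horizon length, is known in economic predictive control [9]. The cube-root relation between a switching price and the size of the oscillation is classical [10, 11], and we use that scaling throughout.

Sec. 2 describes the setting. Sec. 3 and 4 analyze fixed and adaptive numbers of switches, each followed by special cases. Sec. 5 concludes.

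## 2. Background: Switch-Limited Planning and Optimal Sliding Modes

Consider the plant $\dot x=f_u(x)$ in $\mathbb R^{n_x}$, where $u$ takes $M$ values. The reward rate is $r_u(x)\in[0,1]$ and the discount rate is $\lambda>0$. All $f_u$ and $r_u$ are bounded and globally Lipschitz, and $L_f$ is a Lipschitz constant of the $f_u$.

A *signal* $\mathbf u$ on $[0,T]$, $T\le\infty$, is a finite list of *arcs*, each consisting of an action and a nonnegative duration. Its number of switches $N(\mathbf u)$ is the number of arcs minus one. Its return is
$$\nu(\mathbf u)=\int_0^T e^{-\lambda t}r_{u(t)}(x(t))\,dt.$$
Let $V(x_0)$ be the supremum of the returns from $x_0$ with $T=\infty$. The *loss* of a trajectory is $V(x_0)$ minus its return.

Sampling with period $T_s$ gives a decision process as in [1], with $\gamma=e^{-\lambda T_s}$. A sequence of depth $d$ is a signal with $T=dT_s$, after equal consecutive actions are merged. By Gronwall's inequality, rounding $N$ switching times to the sampling grid changes a return by at most
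$$CNT_se^{L_fT}.\tag{1}$$
The sampled optimum $v^*$ satisfies $v^*\le V$, and tends to $V$ as $T_s\to0$.

Write $\nu_S(x)$ for the best return of a depth-$d$ sequence with at most $S$ switches. It can be found with $O((Md)^{S+1})$ expansions [1]. In closed loop, the first action of the selected sequence is applied and planning is repeated. As in the first procedure of [1], the initial action of a plan never counts as a switch.

**Assumption 1.** Near a point $x^*$ the data are smooth. There are smooth coordinates $x=(y,z)\in\mathbb R\times\mathbb R^{n_x-1}$ centered at $x^*$, and smooth functions $\Phi$ and $w>0$, such that near $x^*$:

- (a) The dynamics are $\dot y=g_u(y,z)$, $\dot z=F(y,z)$. The numbers $g_u(0,0)$ are distinct, nonzero, and not all of the same sign.
- (b) $F(0,0)=0$, and $\partial_zF(0,0)$ is Hurwitz.
- (c) $V\le\Phi$, and $r_u+\nabla\Phi\cdot f_u-\lambda\Phi=-\ell$ for every $u$, where $\ell=wy^2$.

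The planner knows none of these objects. Sec. 4.1 derives the assumption from standard conditions for set-point regulation. By (c), a trajectory near $x^*$ satisfies
$$\int_{t_1}^{t_2}e^{-\lambda t}r\,dt=e^{-\lambda t_1}\Phi(x(t_1))-e^{-\lambda t_2}\Phi(x(t_2))-\int_{t_1}^{t_2}e^{-\lambda t}\ell\,dt.\tag{2}$$
We call the last integral the *running loss*. Fast switching keeps $y$ arbitrarily small. Hence $V=\Phi$ on the surface $\Sigma=\{y=0\}$, and sliding along $\Sigma$ is optimal. An action is *upward* if $g_u>0$ and *downward* otherwise.

Constants $c,C>0$ may change from line to line. They depend on the problem and on the parameter $\beta$ below, but not on $S$, $d$, $T_s$ or the initial state.

Choose an inner product for $z$ in which $\partial_zF(0,0)$ has negative definite symmetric part. Take $B=\{|y|\le\eta,\ |z|\le\eta_z\}$, with first $\eta_z$ and then $\eta$ so small that on $B$:

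- the $g_u$ keep their signs and their order;
- the symmetric part of $\partial_z(F/|g_u|)$ is at most $-cI$;
- trajectories can leave only through $|y|=\eta$;
- any monotone motion of $y$ lasts at most $1/2$.

Fix a time $\tau_0>0$ during which $y$ changes by at most $\eta/2$. For a signal starting in $B$ with $|y_0|\le\eta/2$, let $t_e$ be the first time at which $|y|=\eta$, or $T$ if there is none. In the first case,
$$\int_{t_e-\tau_0}^{t_e}e^{-\lambda t}\ell\,dt\ge ce^{-\lambda t_e}.\tag{3}$$

Inside $B$ we measure arcs by the distance $s$ travelled by $y$. A list of actions and such lengths is a *path*. A path and its starting level determine $y(s)$. The pair $\xi=(t,z)$ and the running loss $R$ are then given by
$$\frac{d\xi}{ds}=\frac{(1,F)}{|g_u|},\qquad R=\int y(s)^2\,\frac{e^{-\lambda t}w}{|g_u|}\,ds.\tag{4}$$

**Lemma 1.** For a path in $B$ of any length and any number of arcs, the final value of $\xi$ has first and second derivatives bounded by $C$ with respect to its initial value. The running loss, as a function of that initial value, satisfies $|DR|+|D^2R|\le CR$.

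*Proof.* The first variation of $z(s)$ is $O(e^{-cs})$ by the choice of $B$. The second variation solves the same linear equation, with zero initial value and forcing $O(e^{-2cs})$. It is therefore also $O(e^{-cs})$. Since $t(s)-t(0)$ is the integral of a smooth function of $(y,z)$, its first two derivatives are bounded. Thus the logarithm of $e^{-\lambda t}w/|g_u|$ has bounded first and second derivatives. The factor $y(s)^2$ does not depend on the initial $\xi$. ■

To *transport* a signal to another initial value of $\xi$, we follow its path up to the point corresponding to $t_e$, and then apply its remaining arcs with unchanged durations. This preserves the number of switches. Lemma 1 controls the effect inside $B$ even when the plant is unstable.

## 3. Closed-Loop Planning with a Fixed Number of Switches

We begin with the rollout argument of [3], which needs no assumption on the dynamics.

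**Lemma 2.** Let $p$ be a nondecreasing penalty with $p(0)=0$, possibly taking the value $+\infty$. Suppose the planner maximizes $\nu-p(N)$ over sequences of depth $d$, and let $Q(x)$ be the maximum. Then the closed-loop return from $x_0$ is at least $Q(x_0)$.

*Proof.* Let the selected sequence earn $\rho$ in its first step, which leads to $x'$. Its tail, extended by repeating the last action, has no more switches. Since rewards are nonnegative,
$$\rho+\gamma Q(x')\ge\nu-\gamma p(N)\ge Q(x).$$
Iterate this inequality and use that $Q$ is bounded. ■

This guarantee is limited by the quality of one plan.

**Proposition 1.** Under Assumption 1, let $x_0\in B$, $|y_0|\le\eta/2$ and $T\ge\tau_0$. Every signal with at most $S$ switches satisfies $\nu\le\Phi(x_0)-c/(S+1)^2$.

*Proof.* During $[0,\tau_0]$ the trajectory stays in $B$, and its path has length at least $c$. On an arc of length $l$ we have $\int y^2ds\ge l^3/12$. There are at most $S+1$ arcs, so by convexity the running loss is at least $c/(S+1)^2$. Apply (2), together with $V\le\Phi$ at time $\tau_0$. ■

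Replanning need not improve this order.

**Theorem 1.** Let Assumption 1 hold with actions $\{0,1\}$ and $r_0\equiv0$. If $n_x>1$, assume also that the returns of all signals are Lipschitz in the initial state with a common constant, as is the case when $L_f<\lambda$.

There is $c>0$ such that, for every $S\ge1$, all sufficiently small $T_s$ (depending on $S$), and every depth $d\le\infty$ with $\gamma^d\le c/S^2$, the closed loop from $x^*$ with fixed limit $S$ satisfies
$$\text{loss}\ge \frac c{S^2},\qquad \limsup_{t\to\infty}|x(t)-x^*|\ge \frac cS.$$

*Proof.* Let $W_{S,T}(x)$ be the best return of a continuous-time signal on $[0,T]$ with at most $S$ switches. By compactness of the switching times and discounting, it is attained and is continuous in $(x,T)$, including at $T=\infty$. We first show that, for a small constant $c_1$,
$$W_{S,T}(x_0)>W_{S-1,T}(x_0)\quad\text{if } |y_0|\le \frac{c_1}S,\ \ |z_0|\le c_1,\ \ e^{-\lambda T}\le \frac{c_1}{S^2}.\tag{5}$$

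Take an optimal signal for $W_{S-1,T}(x_0)$, without empty arcs. By Proposition 1, its deficit $E=\Phi(x_0)-\nu$ is at least $c/S^2$. By (2), $E$ is the sum of the running loss up to $t_e$ and the nonnegative term
$$e^{-\lambda t_e}\Phi(x(t_e))-\int_{t_e}^Te^{-\lambda t}r\,dt.\tag{6}$$
We have $e^{-\lambda t_e}\le CE$, by (3) or by the condition on $T$.

Transport the signal from $z_0$ to a nearby $z'$. By Lemma 1 and the Lipschitz assumption, the deficit becomes at most $E(1+C|z'-z_0|)$. The final time, if finite, moves by at most $C|z'-z_0|$. When $n_x=1$ there is no $z$, and nothing changes.

Now prepend a loop of small duration $\tau$. It starts with the other action, and returns to level $y_0$ with the original first action. This adds one switch and moves $z$ by $\tau F(x_0)+o(\tau)$. Follow the loop by the transported signal, and cut the result at $T$, or prolong its last arc. The new deficit is at most
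$$E+\tau\big[\ell(x_0)-\lambda E+C|F(x_0)|E+Ce^{-\lambda T}\big]+o(\tau).$$
The bracket is negative when $c_1$ is small, which proves (5). By compactness, the gap in (5) is at least some $\epsilon_S>0$.

Let $a_S=1$ for even $S$ and $a_S=0$ for odd $S$. Consider a sequence with at most $S$ switches that does not start with $a_S$. Either it has fewer than $S$ switches, or it ends with action 0. In the second case, changing its last arc to action 1 removes a switch and does not reduce the return. In both cases its return is at most $W_{S-1,T}$.

For small $T_s$, the sampled optimum is within $\epsilon_S/2$ of $W_{S,T}$. This is uniform in $T$, by (1) applied on a bounded interval beyond which the discounted rewards are negligible. So the planner applies $a_S$ throughout the region $|y|\le c_1/S$, $|z|\le c_1$.

A constant action drives the state out of this region, which gives the second claim. Starting from $x^*$, we have $|z|\le c_1$ and $x\in B$ on a time interval of fixed length. On that interval $y$ moves monotonically to an edge of the region, and can come back by only $O(T_s)$. Hence $|y(t)|\ge c\min\{t,1/S\}$ there, and (2) gives the first claim. ■

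The proof tolerates a planning error smaller than $\epsilon_S/2$. Taking $d=\infty$, it therefore covers OSP with any sufficiently large budget, in the implementation that creates no node with more than $S$ switches.

### 3.1. Harvesting

Consider the logistic harvesting model [12]
$$\dot x=x(1-x)-ux,\qquad r_u=ux,\qquad u\in\{0,1\},$$
on the invariant interval $[0,1]$, with $\lambda<1$. Set $x^*=(1-\lambda)/2$ and $\Phi(x)=x+(x^*)^2/\lambda$. Then
$$r_u+\Phi'f_u-\lambda\Phi=-(x-x^*)^2$$
on the whole interval, so $V\le\Phi$ and Theorem 1 applies. The closed loop keeps the stock too low for even $S$ and too high for odd $S$.

## 4. Closed-Loop Planning with an Adaptive Number of Switches

Fix $\beta>0$. At each state, the *adaptive planner* selects
$$S\in\arg\max_{S'\ge0}\{\nu_{S'}(x)-\mu S'\},\qquad \mu=\frac{\gamma^d}{\beta\lambda},\tag{7}$$
and applies the first action of a sequence attaining $\nu_S$.

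Here $\gamma^d/\lambda$ is the largest possible return beyond depth $d$, so $\mu$ is the threshold of [1] in our units. OASP compares successive gains with this threshold while its tree grows. Rule (7) instead maximizes the net gain at a given depth, and our results concern (7).

Put $\delta=\mu^{1/3}$, so that $e^{-\lambda T}=\beta\lambda\delta^3$. Throughout this section Assumption 1 holds and $\delta$ is sufficiently small. The planner minimizes
$$L(\mathbf u)=\Phi(x_0)-\nu(\mathbf u)+\mu N(\mathbf u)$$
over sampled signals. Let $L_+$ and $L_-$ be the minima over continuous-time signals whose first arc, possibly empty, is upward or downward, respectively. They are attained because $L\ge\mu N$. Prepending an empty arc shows that $|L_+-L_-|\le\mu$.

Let $\Theta(x)$ be the running loss incurred in going from $x$ to $\Sigma$ with the fastest action $\hat u$ in that direction. By Lemma 1, $\Theta$ and $\partial_z\Theta$ are $O(|y|^3)$. On each side of $\Sigma$,
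$$g_{\hat u}\,\partial_y\Theta+F\cdot\partial_z\Theta-\lambda\Theta+\ell=0.$$
Thus $\Theta$ is $C^1$, and after shrinking $\eta$ we have $y\,\partial_y\Theta\ge0$ and
$$\lambda\Theta\le\ell,\qquad f_u\cdot\nabla\Theta-\lambda\Theta+\ell\ge0\quad\text{for all }u.\tag{8}$$
Let $B_0=B\cap\{|y|\le\eta_0\}$, where $\eta_0\le\eta/2$ is a small constant fixed in the next two proofs.

**Lemma 3.** Let $x_0\in B_0$ and $L(\mathbf u)\le\min\{L_+,L_-\}+\mu$. Then
$$T-t_e\le C,\qquad \Theta(x_0)+\mu N(\mathbf u)-C\delta^3\le L(\mathbf u)\le\Theta(x_0)+C\delta^2.$$
In particular, $N(\mathbf u)\le C/\delta$. Moreover, $V=\Phi-\Theta$ on $B_0$.

*Proof.* For $t\le t_e$, let $N_t$ count the switches after time $t$, and define
$$\Lambda(t)=e^{-\lambda t}\Phi(x(t))-\int_t^Te^{-\lambda t'}r\,dt'+\mu N_t\ \ge0.$$

Consider the following alternative continuation from time $t$. Go to $\Sigma$ with the fastest action. Then, whenever on $\Sigma$ at a time $t'$, go up to the level
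$$A(t')=\eta e^{-\lambda(T-t')/3}=\eta(\beta\lambda)^{1/3}\delta e^{\lambda t'/3}$$
and back. These cycles have running loss at most $C\int_t^Te^{-\lambda t'}A^2dt'$. They use at most $C+C\int_t^Tdt'/A$ switches. The terminal term in (2) is $O(\delta^3)$, and $\delta^3\le C\delta^2e^{-\lambda t/3}$. Near-minimality of $\mathbf u$ therefore gives
$$\Lambda(t)\le e^{-\lambda t}\Theta(x(t))+C\delta^2e^{-\lambda t/3}.\tag{9}$$
The same construction from time zero gives the upper bound on $L$.

The function $\Lambda$ decreases at rate $e^{-\lambda t}\ell$ and jumps only downward. By (8) and (9),
$$d\Lambda\le\big(-\lambda\Lambda+C\delta^2e^{-\lambda t/3}\big)\,dt,\qquad\text{so}\qquad e^{\lambda t}\Lambda(t)\le C\eta_0^3+C\delta^2e^{2\lambda t/3}.$$
If $t_e<T$, then (3) bounds the left side of the last inequality below by a constant at $t=t_e-\tau_0$. For small $\eta_0$ this forces $e^{-\lambda t_e}\le C\delta^3$, that is, $T-t_e\le C$.

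Integrating the second inequality in (8), the running loss up to $t_e$ is at least $\Theta(x_0)-C\delta^3$. Since (6) is nonnegative, the lower bound on $L$ follows. Finally, $\min\{L_+,L_-\}\to\Phi(x_0)-V(x_0)$ as $\delta\to0$, which identifies $V$. ■

The plans oscillate around $\Sigma$ on the scale $\delta$. The next lemma shows that their first action nevertheless locates $\Sigma$ on the scale $\delta^2$.

**Lemma 4.** If $x_0\in B_0$ and $y_0\ge-\delta^2$, then
$$L_+-L_-\ge c\min\{\delta^2y_0,\delta^3\}-C\delta^4.$$
The symmetric statement holds with the directions exchanged.

*Proof.* Let $\mathbf u$ attain $L_+$. Its consecutive actions differ, and only its first arc can be empty. If that arc is empty, deleting it shows that $L_+\ge L_-+\mu$, and we are done. So assume that all arcs have positive length.

*Step 1: replacing the beginning.* Let $P$ be an initial piece of the path of $\mathbf u$, ending at $\xi_1$ before time 2. Replace it by a path $P'$ in $B$ with the same initial and final levels. Suppose $P'$ ends at $\xi'$, with $|\xi'-\xi_1|\le1$. Transport the rest of $\mathbf u$ to $\xi'$, and cut or prolong the result to $[0,T]$. Call it $\mathbf u'$.

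Let $R$ be the running loss of the remaining path up to $t_e$, and let $\Delta N$ be the change in the number of switches before cutting. Then
$$L(\mathbf u')-L(\mathbf u)\le R_{P'}-R_P+\mu\Delta N+R(\xi')-R(\xi_1)+C\delta^3|\xi'-\xi_1|.\tag{10}$$
To justify the last term, note that by Lemma 1 the end of the path moves by $O(|\xi'-\xi_1|)$. The term (6) covers a time interval of bounded length, by Lemma 3, and has weight $O(\delta^3)$. Gronwall's inequality bounds its change. The adjustment to $[0,T]$ obeys the same bound.

Lemmas 1 and 3 also give, between $\xi_1$ and $\xi'$,
$$|DR|+|D^2R|\le C(\delta^2+|y_0|^3).\tag{11}$$

*Step 2: early peaks have height $O(\delta)$.* Consider a local maximum $b>|y_0|$ of $y$, reached by time 1. Remove the part of this peak above the level $b-\epsilon$, for small $\epsilon$. This keeps the first action and the number of switches. It saves a running loss of at least $cb^2\epsilon$, and moves $\xi$ by $O(\epsilon)$. Minimality, (10) and (11) imply
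$$cb^2\le C(\delta^2+|y_0|^3)\le C\delta^2+C\eta_0b^2.$$
For small $\eta_0$ we obtain $b\le C_1\delta$. The signal starts upward, and each upward run ends within time $1/2$. Hence $|y_0|\le C_1\delta$, and $y\le C_1\delta$ during $[0,1/2]$.

*Step 3: freezing the coefficients.* Fix $K\ge C_1+1$, and suppose $P$ and $P'$ have length at most $3K\delta$. Write $d\tau=ds/|g_u(x_0)|$. Along either path, (4) gives
$$\xi=(0,z_0)+\tau\,(1,F(x_0))+O_K(\delta^2),$$
and the running loss is $w(x_0)\int y^2d\tau+O_K(\delta^4)$. Expand $R$ to first order, using (11). Then (10) becomes
$$L(\mathbf u')-L(\mathbf u)\le J(P')-J(P)+\delta^3\Delta N+C_K\delta^4,\tag{12}$$
where
$$J(P)=\int_P\big(w(x_0)y^2+\theta\big)\,d\tau,\qquad\theta=DR(\xi_1)\cdot(1,F(x_0)).$$
The number $\theta$ is the same for every replacement of a given $P$. It satisfies $|\theta|\le C\delta^2$, with $C$ independent of $K$.

We also use the following fact. If a path has length $s_1$, consists of $k$ arcs and stays at or above $y_0$, then
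$$\int(y-y_0)\,ds\ge \frac{s_1^2}{2k},\tag{13}$$
because an arc of length $l$ contributes at least $l^2/2$.

*Step 4: the path returns to $y_0$ within length $K\delta$, for a large constant $K$.* Suppose it does not. Let $P$ be its initial piece of length $K\delta$, with $k$ arcs.

First replace $P$ by a single upward arc to the same final level. Then $\Delta N\le2-k$ and $J(P')-J(P)\le CK\delta^3$. Minimality and (12) give $k\le CK$ for small $\delta$. By (13) and Step 2, the $\tau$-average $m$ of $y$ along $P$ therefore lies in $[c\delta,C_1\delta]$, with $c$ independent of $K$.

Now replace $P$ by an empty upward arc, a descent by $m$, the path $P$ lowered by $m$, and an ascent by $m$. This adds at most four switches, and
$$J(P')-J(P)\le-w(x_0)m^2\int_Pd\tau+C\delta^3\le(-cK+C)\delta^3.$$
For $K$ large and then $\delta$ small, (12) contradicts minimality. Fix such a $K$.

*Step 5: deleting and mirroring the first excursion.* Let $P$ be the path up to its first return to $y_0$. It has length $s_1\le K\delta$ and $k\ge2$ arcs, of which the last is downward.

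Let $\tilde P$ consist of the same arcs in reverse order, starting at $y_0$. Its level is $2y_0-y(s_1-s)$. Since $(2y_0-y)^2=y^2-4y_0(y-y_0)$,
$$J(P)-J(\tilde P)=4w(x_0)\,y_0\int_P(y-y_0)\,d\tau.\tag{14}$$

We use two replacements for $P$, both starting downward. The first is an empty arc carrying the last action of $P$, and has $\Delta N=-(k-1)$. The second is $\tilde P$ followed by $P$. Its two middle arcs merge, so it has $\Delta N=k-1$. With $D=L_+-L_-$, inequality (12) gives
$$D\ge J(P)+(k-1)\delta^3-C\delta^4,\qquad D\ge-J(\tilde P)-(k-1)\delta^3-C\delta^4.\tag{15}$$

We have $J(P)\ge-C\delta^2s_1$. So, for a small constant $c_2$, the first inequality gives $D\ge\delta^3/2-C\delta^4$ whenever $s_1\le c_2k\delta$.

Otherwise, (13) shows that the integral in (14) lies between $c\delta^2$ and $C\delta^2$. Add the two inequalities in (15). The switch prices cancel, and (14) gives $D\ge c\delta^2y_0-C\delta^4$. ■

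Adaptivity is used in Step 5. The second replacement has more switches than the plan, so a fixed limit can forbid it.

**Theorem 2.** Let Assumption 1 hold and fix $\beta>0$. There are a neighborhood $B_0$ of $x^*$ and constants $C_0,C,\delta_0>0$ with the following property. Let
$$\delta\le\delta_0,\qquad T_s\le\delta^{5+3L_f/\lambda},\qquad \bar S=\lceil C_0/\delta\rceil.$$
Then the closed loop of the adaptive planner (7), from any $x_0\in B_0$:

- (a) stays in $B_0$ and never selects more than $\bar S$ switches;
- (b) satisfies $\limsup_{t\to\infty}|x(t)-x^*|\le C\bar S^{-2}$;
- (c) has loss at most $C\bar S^{-4}$, if $x_0\in\Sigma$ or $M=2$.

*Proof.* Consider a planning call in $B_0$. By Lemma 3, a continuous-time minimizer of $L$ has $O(1/\delta)$ switches. By (1) and the bound on $T_s$, rounding it costs $O(\delta^4)$. The selected sequence therefore satisfies
$$L\le\min\{L_+,L_-\}+C\delta^4.$$
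Lemma 3 applies to it and bounds its number of switches.

If this sequence starts upward, then $L_+-L_-\le C\delta^4$, so Lemma 4 forces $y\le C\delta^2$. If it starts downward, then likewise $y\ge-C\delta^2$. Thus the applied action points toward $\Sigma$ whenever $|y|>C\delta^2$.

One sampling step changes $y$ by $O(T_s)$. Hence the state stays in $B_0$, reaches a layer $|y|=O(\delta^2)$ in finite time, and remains there. This proves (a). Since $\frac d{dt}|z|\le-c|z|+C|y|$, it also proves (b).

The running loss inside the layer is $O(\delta^4)$. If $x_0\in\Sigma$, this is the whole loss. If $M=2$, the approach to the layer uses the action $\hat u$, and its running loss is at most $\Theta(x_0)$. Part (c) follows from (2) and $V=\Phi-\Theta$. ■

By (a), the search can be capped at $\bar S$. A closed-loop loss of $\varepsilon$ thus requires only $O(\varepsilon^{-1/4})$ switches per plan, against $\Omega(\varepsilon^{-1/2})$ in Theorem 1.

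Part (b) extends beyond $B_0$. By Lemma 2 and (1), the closed-loop return from any $x_0$ tends to $V(x_0)$ as $\delta\to0$, with or without the cap. So (b) holds for small $\delta$ whenever all sufficiently near-optimal trajectories from $x_0$ visit a fixed compact subset of the interior of $B_0$.

### 4.1. Set-Point Regulation

Let $f_u=f+gu$, with $u$ in a finite set $U\subset\mathbb R$, and let $r_u=1-q$. The data are as in Sec. 2 and smooth near $x^*$.

**Proposition 2.** Suppose that:

- $f(x^*)+g(x^*)u^*=0$ for some $u^*\in(\min U,\max U)\setminus U$;
- $g(x^*)\ne0$, and the linearization at $(x^*,u^*)$ is stabilizable;
- $q(x^*)=0$, the Hessian of $q$ at $x^*$ is positive definite, and $q$ is bounded away from zero outside each neighborhood of $x^*$.

Then Assumption 1, and hence Theorem 2, holds for all sufficiently small $\lambda>0$.

*Proof.* We combine Goh's reduction [13] with the stable-manifold construction of a local value function [14, 15]. Straighten $g$ to obtain coordinates centered at $x^*$ in which
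$$\dot\zeta=\alpha(\zeta,z)+u,\qquad \dot z=G(\zeta,z).$$
By the Hautus test, the pair $(G_z,G_\zeta)$ at the origin is stabilizable. For small $(z,\pi)$, the function $\zeta\mapsto q+\pi\cdot G$ has a nondegenerate local minimum near zero. Denote its value by $H(z,\pi)$, and consider
$$\dot z=H_\pi,\qquad\dot\pi=\lambda\pi-H_z.$$

At $\lambda=0$, the linearization is that of a stabilizable linear-quadratic problem with positive definite cost. It is hyperbolic, and its stable subspace is the graph of the positive definite Riccati solution $P_0$. For small $\lambda$, the local stable manifold is therefore a smooth graph $\pi(z)$, with slope close to $P_0$.

The flow multiplies the form $dz\wedge d\pi$ by $e^{\lambda t}$, while tangent vectors to the stable manifold decay. The form thus vanishes on this manifold, so $\pi=\nabla\Psi$ with $\Psi(0)=0$. Invariance of the manifold says that $H(z,\nabla\Psi)-\lambda\Psi$ has zero gradient. This function vanishes at the origin, so it vanishes identically.

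Let $Z(z)$ be the minimizing $\zeta$ at $\pi=\nabla\Psi(z)$, and put $y=\zeta-Z(z)$. Taylor's formula gives
$$q+\nabla\Psi\cdot G-\lambda\Psi=wy^2,\qquad w>0.\tag{16}$$
We have $g_u(0,0)=u-u^*$, and the motion on $\Sigma$ is the motion on the stable manifold. With $\Phi=1/\lambda-\Psi$, it remains to prove $V\le\Phi$.

For small $\lambda$, choose a neighborhood of $x^*$ on which (16) holds and $c|z|^2\le\Psi\le q/\lambda$. Let $\chi$ be a smooth cutoff supported there and equal to one on an open neighborhood $O$ of $x^*$. Put $\tilde\Psi=\chi\min\{\Psi,\epsilon\}$. For small $\epsilon$, along every trajectory and at almost every time,
$$q+\tfrac d{dt}\tilde\Psi-\lambda\tilde\Psi\ge0.$$
In $O$, this follows from (16) where $\Psi<\epsilon$, and from $q\ge\lambda\Psi$ where $\Psi\ge\epsilon$. Outside $O$, $q$ is bounded below and the other terms are $O(\sqrt\epsilon)$. Integration shows that the discounted integral of $q$ is at least $\tilde\Psi(x_0)$, which equals $\Psi$ near $x^*$. ■

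### 4.2. An Asymmetric Cost (Order Four Is Attained)

Let $\dot y=\pm1$ and $r=1-q_b$, where
$$q_b(y)=\min\{1,\ y^2(1+\tfrac12\tanh by)\}.$$
Assumption 1 holds with $\Phi=1/\lambda$.

**Proposition 3.** For $b$ large enough, all sufficiently small $\delta$, and $T_s\le\delta^5$, the closed loop of (7) from $y=0$ has loss at least $c\delta^4$.

*Proof.* Here $1/2\le w\le3/2$, there is no variable $z$, and the $q_b$ have a common Lipschitz constant. In Lemmas 3 and 4, only the error from freezing $w$ depends on $b$. In Step 4, this affects how small $\delta$ must be, but not $K$.

In Step 5, use $J(P)=\int_P(q_b(y)+\theta)\,ds$ instead. Then (15) holds with constants independent of $b$. Let $|y_0|\le\delta^2$, and put $v=y-y_0\ge0$ along $P$. We have
$$q_b(y)-q_b(2y_0-y)\ge4y_0v+bv^3-O_b(\delta^5).$$
If $s_1>c_2k\delta$, then $\int_Pv^3ds\ge s_1^4/(4k^3)\ge c\delta^4$. Adding the inequalities (15) gives $D\ge(cb-C)\delta^4$ for small $\delta$. In the other cases of Lemma 4, $D\ge\delta^3/2-C\delta^4$.

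For large $b$, the gap $D$ therefore exceeds the rounding error. The planner moves downward throughout $|y|\le\delta^2$. After a time $O(\delta^2)$ the state stays below $-\delta^2/2$, which gives the claim. ■

Table 1 collects the rates, under the conditions of the respective results.

| Controller | Loss from $x^*$ | Asymptotic distance to $x^*$ |
|---|---|---|
| One sequence with $S$ switches (Proposition 1) | $\Omega(S^{-2})$ | leaves $B$ |
| Replanning with fixed $S$ (Theorem 1) | $\Omega(S^{-2})$ | $\Omega(S^{-1})$ |
| Replanning with adaptive $S\le\bar S$ (Theorem 2) | $O(\bar S^{-4})$ | $O(\bar S^{-2})$ |

Table 1: Performance near an optimal sliding mode.

## 5. Conclusions and Future Work

We analyzed switch-limited planning in closed loop, for fast-sampled single-input systems near a nondegenerate optimal sliding mode. With a fixed number of switches, replanning can retain the second-order loss of a single plan. Selecting that number by a price gives fourth order, and this is tight for the rule. In this setting, adaptation improves the convergence order as well as removing the need to tune $S$.

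Several cases remain open. We have not analyzed the incremental rules of OASP themselves, or a switch limit enforced on the applied actions. The mirror argument needs a scalar $y$, so it does not cover several independent inputs. It also excludes an equilibrium input that is one of the available levels, as in the pendulum experiments of [1]. Finally, the condition on the sampling period comes from a crude rounding estimate and can probably be relaxed.
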